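# The statistical price of coherent risk estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent risk estimator obeys the axioms of a coherent risk measure on every sample. We determine how much accuracy this requirement can cost, for i.i.d. samples of size $n$ and worst-case mean absolute error. Take any law-invariant coherent risk measure and any model that restricts only the size of the tails and on which the risk measure is finite. Then historical simulation, which is coherent, is within a factor $O(\sqrt{\log n})$ of the best estimator of any kind. No choice of coherent estimators improves this guarantee. Under a bound on the $p$th moment, the largest possible ratio of coherent to unrestricted minimax error has order $1$ for $1\le p\le2$ and $p=\infty$, and order exactly $\sqrt{\log n}$ for $2<p<\infty$. The full loss already occurs for spectral risk measures, and in our examples it is caused by subadditivity.

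## 1. Introduction

Capital is computed from finite samples, so the rule that matters in practice is the estimator of a risk measure. Aichele, Cialenco, Jelito and Pitera (2025) proposed that the estimator itself should satisfy the coherence axioms of Artzner et al. (1999). They showed that this is a strong restriction. A law-invariant *coherent risk estimator* (CRE) must be a supremum of $L$-estimators with monotone weights, and standard methods such as Gaussian and generalized Pareto fits are excluded. Anyone who considers imposing these axioms will want to know how much accuracy is given up.

We answer this question for i.i.d. data and nonparametric models. Our models are *tail classes*: sets of laws that, together with any law, contain all laws with lighter tails. Moment bounds, bounded supports and sub-Gaussian bounds are examples. Let $\rho$ be a law-invariant coherent risk measure that is finite on a tail class. Let $R_n$ be the minimax mean absolute error over all estimators, $R_n^{\rm coh}$ the minimax error over CREs, and $R_n^{\rm emp}$ the worst-case error of historical simulation. Theorem 3.3 states that, for all $n\ge3$,

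$$R_n\le R_n^{\rm coh}\le R_n^{\rm emp}\le 800\sqrt{\log n}\;R_n. \tag{1.1}$$

No smoothness of $\rho$ is assumed. The competing estimator may know the tail class, whereas historical simulation does not use it.

The logarithm is a real cost of the axioms. For the model $\mathbb E|X|^p\le1$, Theorem 5.4 gives

$$\sup_\rho\frac{R_n^{\rm coh}}{R_n}\asymp\begin{cases}1,&1\le p\le2\ \text{ or }\ p=\infty,\\ \sqrt{\log n},&2<p<\infty,\end{cases} \tag{1.2}$$

with constants depending only on $p$. The lower bound applies to all CREs, including those that depend on the order of the sample. It is attained by a spectral risk measure depending on $n$, and the estimator that beats every CRE satisfies all the axioms except subadditivity. We also give a single spectral risk measure that attains the order $\sqrt{\log n}$ along a subsequence, and an explicit mixture of expected shortfalls for which the ratio tends to infinity.

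The lower bound has a financial explanation. Subadditivity makes the estimated benefit of diversification nonnegative on every sample. The mean of a nonnegative statistic cannot vary freely across laws that the data barely distinguish, but the true benefit can. This forces a bias as large as the standard error at each of about $\log n$ depths of the tail. The biases add linearly, while the random errors add in squares.

We now relate these results to earlier work.

(A) Cont et al. (2010) separated a risk measure from its estimation procedure and exhibited a conflict between subadditivity and robustness. Martin and Zhang (2019) observed that parametric maximum likelihood estimators of expected shortfall are efficient but not coherent. Aichele et al. (2025, 2026) compare particular weighting schemes numerically. The closest result to ours is due to Kania (2026). He proves that, on a common bounded support, historical simulation is uniformly consistent whenever any estimator is, and he notes that his upper and lower bounds need not match. Inequality (1.1) is a quantitative statement of this kind for every tail class, and Theorem 4.1 gives matching bounds on a bounded support.

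(B) Consistency and limit laws of plug-in estimators are treated by Pflug and Wozabal (2010), Belomestny and Krätschmer (2012) and Krätschmer et al. (2014). Bartl and Tangpi (2023) obtain finite-sample rates for general law-invariant risk measures, and Bartl and Eckstein (2024) study optimal estimation of expected shortfall. These works do not compare the best coherent estimator with the best unrestricted one.

(C) Several of our tools are classical. The Hellinger modulus comes from Donoho and Liu (1991). The logarithm in (1.1) is the one found by Groeneboom and Pyke (1983) for the concave majorant of the uniform empirical distribution function. The conflict between unbiasedness and range constraints appears in Hoeffding (1984). The gain from debiasing a sum of many nonsmooth terms is known from Lepski et al. (1999) and Cai and Low (2011).

Section 2 fixes the setting and Section 3 proves (1.1). Section 4 treats the cases in which the price is bounded. Section 5 proves the lower bounds and completes (1.2), and Section 6 concludes.

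## 2. Preliminaries

We work on an atomless probability space, with a vector space $\mathcal X$ of P&Ls such that $L^\infty\subset\mathcal X\subset L^1$. A *coherent risk measure* (CRM) is a map $\rho:\mathcal X\to\mathbb R\cup\{+\infty\}$ that is monotone, cash additive, positively homogeneous and subadditive. All CRMs below are law-invariant.

An estimator is a Borel map $\hat\rho_n:\mathbb R^n\to\mathbb R$. It is a CRE if, for all $\mathbf x,\mathbf x'\in\mathbb R^n$, $m\in\mathbb R$ and $\lambda\ge0$:

- (E1) $\mathbf x\ge\mathbf x'$ implies $\hat\rho_n(\mathbf x)\le\hat\rho_n(\mathbf x')$;
- (E2) $\hat\rho_n(\mathbf x+m)=\hat\rho_n(\mathbf x)-m$;
- (E3) $\hat\rho_n(\lambda\mathbf x)=\lambda\hat\rho_n(\mathbf x)$;
- (E4) $\hat\rho_n(\mathbf x+\mathbf x')\le\hat\rho_n(\mathbf x)+\hat\rho_n(\mathbf x')$.

The *empirical risk estimator*, or historical simulation, applies $\rho$ to the empirical law. It is a CRE (Aichele et al., 2025, Theorem 3.4).

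In proofs we use losses $Y=-X$. If $Y$ has law $F$, we write $\varrho(F)=\varrho(Y):=\rho(-Y)$ and $S(t):=\mathbb P(Y>t)$. A *quantile function* of $F$ is a nonincreasing function $q$ such that $q(U)\sim F$ for $U$ uniform on $(0,1)$. An i.i.d. sample $Y_1,\dots,Y_n$ has empirical law $\hat F$, survival function $\hat S$ and order statistics $Y_{(1)}\ge\dots\ge Y_{(n)}$. Estimators are written as $T(\mathbf y)=\hat\rho_n(-\mathbf y)$. Every CRE is convex and satisfies $|T(\mathbf y)-T(\mathbf y')|\le\max_i|y_i-y_i'|$.

For an absolutely continuous function $h$ on $[0,1]$ with $h(0)=0$, put

$$\varrho_h(F):=\int_0^1q(u)h'(u)\,du=\int_{\mathbb R}\big(h(S(t))-h(1)\mathbb 1_{\{t<0\}}\big)\,dt. \tag{2.1}$$

We use the second form only when $h$ is Lipschitz or $F$ has bounded support. If $h$ is concave and nondecreasing with $h(1)=1$, then $\varrho_h$ is a *spectral risk measure* with spectrum $h'$, which may be unbounded. Expected shortfall $\mathrm{ES}_\alpha$ corresponds to $h(u)=\min(u/\alpha,1)$.

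For every law-invariant CRM there is a set $\mathcal H$ of such concave functions with

$$\varrho(Y)=\sup_{h\in\mathcal H}\varrho_h(Y),\qquad Y\in L^\infty; \tag{2.2}$$

see Kusuoka (2001), Jouini et al. (2006) and Svindland (2010). As in Krätschmer et al. (2014) and Kania (2026), continuity of $\varrho$ will be measured through its response to changes in the tail. We use the *Bernoulli profile*

$$g(u):=\varrho(\mathbb 1_A),\qquad \mathbb P(A)=u.$$

It is nondecreasing, and $h\le g$ for every $h\in\mathcal H$.

**Definition 2.1 (Tail class).** A nonempty set $\mathcal P\subset\mathcal X$ is a *tail class* if $X'\in\mathcal P$ whenever $X\in\mathcal P$ and

$$\mathbb E(|X'|-t)^+\le\mathbb E(|X|-t)^+\quad\text{for all }t\ge0.$$

Membership depends only on the law of $|X|$. We therefore also regard $\mathcal P$ as a set of laws, of either P&Ls or losses.

**Example 2.2 (Common tail classes).** The moment classes $\mathcal P_p:=\{X:\|X\|_p\le1\}$, $1\le p\le\infty$, are tail classes. So is $\{X:\mathbb E\Psi(|X|)\le1\}$ for every convex nondecreasing $\Psi$ with $\Psi(0)=0$. Each integrable position also generates a smallest tail class containing it. $\square$

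**Definition 2.3 (Price of coherence).** Let $\rho$ be finite on a tail class $\mathcal P$. The error of an estimator is

$$\sup_{X\in\mathcal P}\mathbb E\,|\hat\rho_n(X_1,\dots,X_n)-\rho(X)|,$$

where the $X_i$ are independent copies of $X$. Its infimum over all estimators is $R_n$, its infimum over all CREs is $R_n^{\rm coh}$, and its value for the empirical risk estimator is $R_n^{\rm emp}$. The *price of coherence* is $R_n^{\rm coh}/R_n$.

Throughout, $n\ge3$. With $H^2(F,G):=\int(\sqrt{dF}-\sqrt{dG})^2$, define

$$\omega_n:=\sup\{|\varrho(F)-\varrho(G)|:\ F,G\in\mathcal P,\ H^2(F,G)\le1/n\}.$$

The following is Le Cam's two-point bound.

**Lemma 2.4 (Two-point bound).** We have $\omega_n\le16R_n$.

*Proof.* If $H^2(F,G)\le1/n$, the Hellinger affinity of $F^{\otimes n}$ and $G^{\otimes n}$ is at least $(1-\frac1{2n})^n\ge\frac12$. By Cauchy–Schwarz, $\int\min(dF^{\otimes n},dG^{\otimes n})\ge\frac18$. Hence the mean absolute errors of any estimator at $F$ and at $G$ sum to at least $|\varrho(F)-\varrho(G)|/8$. $\square$

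## 3. Near-optimality of the empirical risk estimator

In this section $\rho$ is a law-invariant CRM that is finite on a tail class $\mathcal P$. We may assume $\omega_n<\infty$.

The empirical law is usually far from $F$ in Hellinger distance, so $\omega_n$ does not control its error directly. We will instead enclose it, in stochastic order, between two reweightings of $F$. Each of these can be reached from $F$ in about $\sqrt{\log n}$ steps of Hellinger length $n^{-1/2}$.

**Lemma 3.1 (Chains in a tail class).**

(a) If $c\ge0$, $\mathbb P(A)=u\in[1/n,1]$ and $c\mathbb 1_A\in\mathcal P$, then $c\,g(u)\le3\sqrt{nu}\,\omega_n$.

(b) Let $F\in\mathcal P$ have quantile function $q$. Let $w$ be a bounded probability density on $(0,1)$, and let $F_w$ be its image under $q$. Then

$$|\varrho(F_w)-\varrho(F)|\le\|w\|_\infty\big(1+\sqrt n\,\|w-1\|_2\big)\,\omega_n.$$

*Proof.* (a) For $0\le\theta\le\arcsin\sqrt u$, consider the loss that equals $c$ with probability $\sin^2\theta$ and is zero otherwise. These laws belong to $\mathcal P$, and the Hellinger distance between two of them is at most $|\theta-\theta'|$. The endpoints are therefore joined by at most $\lceil\frac\pi2\sqrt{nu}\rceil\le3\sqrt{nu}$ steps of length at most $n^{-1/2}$.

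(b) Put $M:=\|w\|_\infty\ge1$ and $w_t:=t^2+(1-t^2)w\le M$ for $t\in[0,1]$. If $V_t$ has density $w_t$ and $Y\sim F$, then for $a\ge0$,

$$\mathbb E\big(|q(V_t)|/M-a\big)^+\le M\,\mathbb E(|Y|/M-a)^+\le\mathbb E(|Y|-a)^+.$$

Thus $q(V_t)/M\in\mathcal P$. Since $w_t\ge t^2$, we have $|\partial_t\sqrt{w_t}|\le|w-1|$. Measurable maps do not increase Hellinger distance, so the laws of $q(V_s)/M$ and $q(V_t)/M$ are within $|t-s|\,\|w-1\|_2$ of each other. Divide $[0,1]$ into $1+\lfloor\sqrt n\|w-1\|_2\rfloor$ equal steps and use positive homogeneity. $\square$

Call a law *flat* if it has a quantile function that is constant on each of $I_1:=(0,1/n]$ and $I_2:=[1-1/n,1)$. Flat laws have bounded support. We reduce to them by averaging the extreme quantiles, a device also used by Kania (2026).

**Lemma 3.2 (Reduction to flat laws).** We have

$$R_n^{\rm emp}\le16\,\omega_n+\sup_{F\in\mathcal P\text{ flat}}\mathbb E|\varrho(\hat F)-\varrho(F)|.$$

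*Proof.* Let $F\in\mathcal P$. Replace $q$ on each of $I_1$ and $I_2$ by its average there, obtaining a quantile function $\bar q$ with flat law $\bar F$. By Jensen's inequality, $\bar F$ and all mixtures of $F$ and $\bar F$ belong to $\mathcal P$.

We have $\int|dF-d\bar F|\le4/n$, and $H^2$ is bounded by the $L^1$ distance. Passing through the mixtures with weights $0,\frac14,\frac12,\frac34,1$ gives $|\varrho(F)-\varrho(\bar F)|\le4\omega_n$.

The empirical estimator $T$ is monotone and sublinear, and it equals $g(1/n)$ on each unit vector. Hence $|T(\mathbf y)-T(\mathbf y')|\le g(1/n)\sum_i|y_i-y'_i|$. Couple the two samples as $q(U_i)$ and $\bar q(U_i)$, and put $c_k:=n\int_{I_k}|q|$. The expected absolute difference between the two estimates is at most

$$g(1/n)\,n\int_0^1|q-\bar q|\le2(c_1+c_2)\,g(1/n).$$

By Jensen's inequality, $c_k\mathbb 1_{\{U\in I_k\}}\in\mathcal P$. Lemma 3.1(a) therefore bounds the last expression by $12\omega_n$. $\square$

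**Theorem 3.3 (Universal bound on the price of coherence).** Let $\rho$ be a law-invariant CRM that is finite on a tail class $\mathcal P$. For every $n\ge3$,

$$\frac{\omega_n}{16}\le R_n\le R_n^{\rm coh}\le R_n^{\rm emp}\le50\sqrt{\log n}\;\omega_n.$$

In particular, $R_n^{\rm emp}\le800\sqrt{\log n}\,R_n$.

*Proof.* Only the last inequality of the chain needs proof. Let $F\in\mathcal P$ be flat, and write $Y_i=q(U_i)$ with independent uniform $U_i$. Let $G$ be the empirical distribution function of the $U_i$, and let $G^*\le G$ be that of the points $\max(U_i,1/n)$. Since $F$ is flat, $q$ maps both empirical laws to $\hat F$.

Let $W$ be the least concave majorant of $G^*$ on $[0,1]$. It is a piecewise linear distribution function with $W(0)=0$ and a bounded density $w$. As $W\ge G^*$ and $q$ is nonincreasing, $F_w$ stochastically dominates $\hat F$. Monotonicity and Lemma 3.1(b) give

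$$\varrho(\hat F)-\varrho(F)\le\|w\|_\infty\big(1+\sqrt n\|w-1\|_2\big)\,\omega_n. \tag{3.1}$$

Suppose that $u$ lies inside a maximal linear piece $[s,t]$ of $W$. Then $W=G^*$ at $s$ and $t$, and concavity gives

$$\frac{1-G(s)}{1-s}\le w(u)\le\frac{G^*(t)}t.$$

Consequently,

$$w(u)-1\le\sup_{t\ge\max(u,1/n)}\Big|\frac{G(t)}t-1\Big|,\qquad 1-w(u)\le\min\Big\{1,\ \sup_{s\le u}\Big|\frac{1-G(s)}{1-s}-1\Big|\Big\}.$$

The process $G(t)/t$ is a reverse martingale with variance at most $1/(nt)$. Likewise, $(1-G(s))/(1-s)$ is a martingale with variance at most $1/(n(1-s))$. Doob's $L^2$ inequality yields $\mathbb E\|w\|_\infty^2\le9$ and

$$n\,\mathbb E\|w-1\|_2^2\le2\int_0^1\frac{4\,du}{\max(u,1/n)}=8(1+\log n).$$

By (3.1) and Cauchy–Schwarz,

$$\mathbb E\big(\varrho(\hat F)-\varrho(F)\big)^+\le3\big(1+\sqrt{8(1+\log n)}\big)\,\omega_n.$$

The same construction, applied to the points $1-U_i$, produces a reweighting of $F$ that is stochastically smaller than $\hat F$. It gives the same bound for the negative part. Lemma 3.2 and the inequality $\log n\ge1$ now show that

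$$R_n^{\rm emp}\le\big(22+6\sqrt{8(1+\log n)}\big)\,\omega_n\le50\sqrt{\log n}\;\omega_n.\qquad\square$$

**Remark 3.4 (A guarantee for each position).** The theorem applies to the tail class generated by a single position $X$, provided that $\rho$ is finite on it. Thus no estimator can have error below $(800\sqrt{\log n})^{-1}$ times that of historical simulation at $X$, uniformly over $X$ and all positions with lighter tails.

## 4. Moment classes with a bounded price

We now take $\mathcal P=\mathcal P_p$ and a law-invariant CRM $\rho:L^p\to\mathbb R$. With the convention $1/\infty=0$, set

$$r_n(u):=\frac{g(u)\,u^{-1/p}}{\sqrt{nu}},\qquad r_n^*:=\sup_{1/n\le u\le1}r_n(u).$$

Lemma 3.1(a) with $c=u^{-1/p}$, together with Lemma 2.4, gives

$$r_n^*\le3\omega_n\le48R_n. \tag{4.1}$$

In particular, $R_n>0$. Also $R_n<\infty$, since a real-valued CRM on $L^p$ is norm continuous (Ruszczyński and Shapiro, 2006) and hence bounded on $\mathcal P_p$.

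**Theorem 4.1 (Bounded price).** Let $\rho:L^p\to\mathbb R$ be a law-invariant CRM, and let $\mathcal P=\mathcal P_p$.

(i) If $1\le p\le2$, then $R_n^{\rm emp}\le448R_n$.

(ii) If $p=\infty$, then $r_n^*/48\le R_n\le R_n^{\rm emp}\le4r_n^*$.

(iii) If $2<p<\infty$, then, with $j$ ranging over $0\le j\le\log_2n$,

$$R_n^{\rm emp}\le C_p\,\frac{\sum_jr_n(2^{-j})}{\max_jr_n(2^{-j})}\,R_n.$$

*Proof.* (i) Let $F\in\mathcal P_p$ be flat. Both $q$ and the empirical quantile function $\hat q$ are constant on $(0,1/n)$. In (2.2) we may therefore replace $h'$ on this interval by its average, which is at most $ng(1/n)$. The resulting function is nonnegative and nonincreasing, so the second mean value theorem gives

$$|\varrho(\hat F)-\varrho(F)|\le ng(1/n)\sup_u\Big|\int_0^u(\hat q-q)\Big|\le g(1/n)\sup_t\Big|\sum_i\big(f_t(Y_i)-\mathbb Ef_t(Y_i)\big)\Big|.$$

Here $f_t(y):=(y-t)^+-(-t)^+$, and the second step uses $\int_0^uq=\inf_t\{ut+\mathbb E(Y-t)^+\}$.

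We can write $f_t(y)=y\,c_t(y)$, where $c_t$ is nondecreasing with values in $[0,1]$. Let $\varepsilon_i$ be independent random signs. Symmetrization, summation by parts and Doob's inequality bound the expectation of the last supremum by

$$2\,\mathbb E\max_k\Big|\sum_{i\le k}\varepsilon_iY_{(i)}\Big|\le4\,\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\le4\,\mathbb E\Big(\sum_i|Y_i|^p\Big)^{1/p}\le4n^{1/p}.$$

Since $g(1/n)n^{1/p}=r_n(1/n)\le3\omega_n$, Lemma 3.2 gives $R_n^{\rm emp}\le28\omega_n\le448R_n$.

(ii) For $h\in\mathcal H$ and $v>0$, concavity gives $|h(v')-h(v)|\le|v'-v|\,g(v)/v$. By (2.1) and (2.2), every $F$ with bounded support satisfies

$$\mathbb E|\varrho(\hat F)-\varrho(F)|\le\int_{\{S>0\}}\frac{g(S)}S\,\min\Big\{2S,\sqrt{S(1-S)/n}\Big\}\,dt. \tag{4.2}$$

For $F\in\mathcal P_\infty$ the integrand vanishes outside $[-1,1]$. It is at most $r_n^*$ where $S\ge1/n$, and at most $2g(1/n)\le2r_n^*$ elsewhere. The lower bound is (4.1).

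(iii) Apply (4.2) to a flat $F\in\mathcal P_p$, for which $S$ takes no values in $(0,1/n)$. For $j\ge1$, Markov's inequality places the set $\{2^{-j-1}<S\le2^{-j}\}$ inside $[-2^{1/p},2^{(j+1)/p}]$. This set therefore contributes at most $C_pr_n(2^{-j})$.

On $\{S>1/2\}$ the integrand is at most $2n^{-1/2}\min(1,|t|^{-p/2})$, which contributes at most $C_pr_n(1)$. Lemma 3.2 and (4.1) finish the proof. $\square$

**Example 4.2 (Expected shortfall).** For $\mathrm{ES}_\alpha$ and $2<p<\infty$,

$$r_n(u)=n^{-1/2}\min\{u^{1/2-1/p}/\alpha,\ u^{-1/2-1/p}\}.$$

The dyadic sum in Theorem 4.1(iii) is comparable to its largest term. Together with parts (i) and (ii), this shows that on every moment class the price of coherence for ES is bounded uniformly in $n$ and $\alpha$. For $2<p<\infty$, the price is also bounded in $n$ whenever $g(u)\asymp u^\beta$ with $\beta\ne\frac12+\frac1p$. $\square$

## 5. A lower bound for all CREs

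We now work at the critical exponent left out in Example 4.2. Fix $2<p<\infty$ and $\mathcal P=\mathcal P_p$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, and $n$ is large. For $j\ge1$, put

$$u_j:=16^{-j},\qquad\lambda_j:=u_j^{1/p-1/2},\qquad s_j:=\sqrt{u_j/n},$$

and let

$$d:=\big\lfloor\tfrac12\log_{16}n\big\rfloor,\qquad\tau_n:=\frac{(\log n)^{1/2-1/p}}{\sqrt n}.$$

The number $s_j$ is roughly the precision with which the sample determines a tail probability near $u_j$. For $j\le d$ we have $nu_j\ge\sqrt n$ and $s_j\le n^{-1/4}u_j$.

### The bias forced by subadditivity

Let $\delta\in(0,\frac12]$, $\eta>0$ and $A:=e^{16}/\eta$. For $x\in\{-1,0,1\}$ and $v=u_j+xs_j$, define

$$D_jh(x):=\frac{2h(v)-h(v-\delta s_j)-h(v+\delta s_j)}{2\lambda_js_j},$$

and set

$$\Gamma_n(h):=\frac1d\sum_{j=1}^d\big[D_jh(0)-A\,D_jh(-1)-\eta\,D_jh(1)\big].$$

The linear functional $\Gamma_n$ is positive when the curvature of $h$ is sufficiently uneven near the levels $u_j$.

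**Proposition 5.1 (Bias of CREs).** There is $c=c(p,\eta)>0$ such that the following holds for all large $n$. For every absolutely continuous $h$ with $h(0)=0$ and every CRE $T$, some finitely supported $F\in\mathcal P_p$ satisfies

$$|\mathbb E_FT-\varrho_h(F)|\ge c\,\frac{d^{1-1/p}}{\sqrt n}\,\Gamma_n(h)-\frac1n.$$

*Proof.* *Step 1: a family of laws.* Let $\Theta:=\{-1,0,1\}\times\{0,1\}$ and $z_j:=\gamma(du_j)^{-1/p}$. For $\theta=((x_j,e_j))_{j\le d}\in\Theta^d$, let $F_\theta$ have quantile function

$$q_\theta(u):=\sum_{j=1}^d\frac{z_j}2\Big(\mathbb 1_{\{u\le u_j+(x_j-e_j\delta)s_j\}}+\mathbb 1_{\{u\le u_j+(x_j+e_j\delta)s_j\}}\Big).$$

Both thresholds in the $j$th term lie in $[\frac34u_j,\frac54u_j]$. Since the $z_j$ grow geometrically, $q_\theta(u)\le C\max_jz_j\mathbb 1_{\{u\le2u_j\}}$, and so $\int q_\theta^p\le2C^p\gamma^p$. Fix $\gamma=\gamma(p)$ so that every $F_\theta$ belongs to $\mathcal P_p$.

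For a function $f$ on $\Theta^d$, fix all coordinates except the $j$th and write

$$\nabla_jf(x):=f(x,0)-f(x,1),\qquad\mathcal L_jf:=A\,\nabla_jf(-1)-\nabla_jf(0)+\eta\,\nabla_jf(1).$$

Put $\Psi(\theta):=\varrho_h(F_\theta)$. By (2.1), whatever the other coordinates are,

$$\nabla_j\Psi(x)=z_j\lambda_js_j\,D_jh(x)=\gamma d^{-1/p}n^{-1/2}D_jh(x). \tag{5.1}$$

*Step 2: an inequality at one level.* Put $\Phi(\theta):=\mathbb E_{F_\theta}T$. Fix $j$ and all the other coordinates. Let $P_x$ be the probability mass function of the sample when $\theta_j=(x,1)$.

With $m:=z_1+\dots+z_{j-1}$, the underlying law has atoms at $m$, $m+z_j/2$ and $m+z_j$. Given a sample $\mathbf y$, replace each entry equal to $m+z_j/2$, independently, by $m$ or $m+z_j$ with equal probabilities. Call the result $\mathbf y'$, and set

$$\Delta(\mathbf y):=\mathbb E[T(\mathbf y')\mid\mathbf y]-T(\mathbf y).$$

This function does not depend on $x$. Jensen's inequality and the Lipschitz property of $T$ give $0\le\Delta\le z_j/2$. Under $P_x$, the modified sample is i.i.d. with $\theta_j=(x,0)$. Hence

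$$\nabla_j\Phi(x)=\sum_{\mathbf y}\Delta(\mathbf y)P_x(\mathbf y).$$

Let $\mu_1$ and $\mu_2$ be the masses of the atoms $m+z_j$ and $m$ when $x=0$. Both are at least $u_j/2$. For general $x$ these masses are $\mu_1+xs_j$ and $\mu_2-xs_j$, and no other mass changes.

Let $N_1$ and $N_2$ count the observations at these two atoms. If $N_k\le2n\mu_k$ for $k=1,2$, then

$$\frac{P_0(\mathbf y)}{\sqrt{P_{-1}(\mathbf y)P_1(\mathbf y)}}=\prod_{k=1}^2\Big(1-\frac{s_j^2}{\mu_k^2}\Big)^{-N_k/2}\le\exp\Big(\sum_{k=1}^2\frac{2ns_j^2}{\mu_k}\Big)\le e^8.$$

On this event, $P_0\le AP_{-1}+\eta P_1$ by the arithmetic–geometric mean inequality. By Chernoff's bound, its complement has $P_0$-probability at most $2e^{-\sqrt n/6}$. Multiplying by $\Delta\ge0$ and summing, we obtain

$$\mathcal L_j\Phi\ge-z_je^{-\sqrt n/6}. \tag{5.2}$$

*Step 3: adding the levels.* Put $B:=A+1+\eta$. The positive coefficients of $\mathcal L_j$ sum to $B$, and the negative ones sum to $-B$. Thus $\mathcal L_j/B$ integrates the $j$th coordinate against $\pi^+-\pi^-$, for two fixed probability measures $\pi^\pm$ on $\Theta$.

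Replace $\pi^-$ by $\pi^+$ one coordinate at a time. Since (5.1) and (5.2) hold for all values of the other coordinates,

$$2\max_\theta|\Phi-\Psi|\ge\int(\Phi-\Psi)\,d\big((\pi^+)^{\otimes d}-(\pi^-)^{\otimes d}\big)\ge\frac{\gamma\,d^{1-1/p}}{B\sqrt n}\,\Gamma_n(h)-e^{-\sqrt n/6}\sum_{j\le d}z_j.$$

The last term is at most $1/n$ for large $n$. $\square$

### Estimators that avoid this bias

We need two upper bounds. First, $S(1-S)\le\min(1,|t|^{-p})$ for $F\in\mathcal P_p$. By (2.1), every Lipschitz $h$ therefore satisfies

$$\mathbb E|\varrho_h(\hat F)-\varrho_h(F)|\le C\,\mathrm{Lip}(h)/\sqrt n,\qquad F\in\mathcal P_p. \tag{5.3}$$

The second bound shows that the random errors of different levels accumulate more slowly than the biases.

**Lemma 5.2 (Variance of $L$-estimators).** Let $T=\sum_ia_iY_{(i)}$, where

$$n|a_i|\le M\sum_{j\ge1}\lambda_j\mathbb 1_{\{i\le2nu_j\}}.$$

Then the standard deviation of $T$ is at most $CM\tau_n$ for every $F\in\mathcal P_p$.

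*Proof.* By splitting the weights into positive and negative parts, we may assume $a_i\ge0$, so that $T$ is nondecreasing. Let $T'$ be obtained by replacing $Y_1$ with an independent copy $Y_1'$. Put $\nu:=\#\{i:Y_i\ge Y_1\}$.

While $Y_1$ is lowered, its rank is at least $\nu$. Hence

$$(T-T')^+\le\frac Mn|Y_1-Y_1'|\,\Lambda,\qquad\Lambda:=\sum_j\lambda_j\mathbb 1_{\{\nu\le2nu_j\}}\le C\max_j\lambda_j\mathbb 1_{\{\nu\le2nu_j\}}.$$

Exchangeability gives $\mathbb P(\nu\le2nu_j)\le2u_j$, and this event is empty when $2nu_j<1$. Let $1/r=1/2-1/p$. Then $\lambda_j^ru_j=1$, so $\mathbb E\Lambda^r\le C\log n$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and Hölder's inequality give

$$\operatorname{Var}T\le n\,\mathbb E\big[((T-T')^+)^2\big]\le\frac{M^2}n\|Y_1-Y_1'\|_p^2\,\|\Lambda\|_r^2\le CM^2\tau_n^2.\qquad\square$$

We next construct an estimator whose weights are not monotone but whose expectation is a coherent risk measure.

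**Theorem 5.3 (A spectral risk measure with the maximal price).** Let $2<p<\infty$. For all large $n$ there is a spectral risk measure $\varrho_{h_n}$, with $h_n$ a polynomial and $\|h_n'\|_2\le C$, that has the following properties.

(i) Some $L$-estimator with nonnegative weights summing to one is unbiased for $\varrho_{h_n}$ and has standard deviation at most $C\tau_n$ on $\mathcal P_p$.

(ii) Every CRE has absolute bias at least $c\sqrt{\log n}\,\tau_n$ at some law in $\mathcal P_p$.

The estimator in (i) satisfies (E1)–(E3) and is law-invariant and comonotonic.

*Proof.* *Step 1: construction.* Let $b_k(u):=\binom{n-2}ku^k(1-u)^{n-2-k}$ and $T_k:=\frac1n\sum_{i\le k+1}Y_{(i)}$, for $0\le k\le n-2$. The densities of uniform order statistics give

$$\mathbb ET_k=\int_0^1q\,\phi_k,\qquad\phi_k(u):=\mathbb P(\mathrm{Bin}(n-1,u)\le k),\qquad\phi_k'=-(n-1)b_k.$$

For $j\le d$, put

$$v_j:=u_j-s_j,\qquad k_j:=\lfloor nv_j\rfloor,\qquad\ell_j:=\lfloor2ns_j\rfloor,\qquad c_j^\pm:=\frac{b_{k_j}(v_j)}{b_{k_j\pm\ell_j}(v_j)},$$

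and define

$$T:=\sum_{j=1}^d\lambda_j\big(c_j^-T_{k_j-\ell_j}-2T_{k_j}+c_j^+T_{k_j+\ell_j}\big).$$

Then $\mathbb E_FT=\varrho_h(F)$ for a polynomial $h$ with $h(0)=0$, $h'(1)=0$ and $-h''=\sum_j\lambda_jK_j$, where

$$K_j:=(n-1)\big(c_j^-b_{k_j-\ell_j}-2b_{k_j}+c_j^+b_{k_j+\ell_j}\big).$$

With $\zeta_j(u):=\frac{u(1-v_j)}{v_j(1-u)}$, we have $c_j^\pm b_{k_j\pm\ell_j}=b_{k_j}\zeta_j^{\pm\ell_j}$ on $(0,1)$. Therefore

$$K_j=(n-1)\,b_{k_j}\big(\zeta_j^{\ell_j/2}-\zeta_j^{-\ell_j/2}\big)^2\ge0.$$

Thus $h$ is concave and nondecreasing.

*Step 2: local shape.* Let $\sigma_j^2:=1-u_j\in[\frac{15}{16},1]$, and let $\varphi_j$ be the $N(0,\sigma_j^2)$ density. Since $nu_j\ge\sqrt n$, the de Moivre–Laplace local limit theorem gives

$$ns_j\,b_k(u_j+xs_j)=\varphi_j\Big(\frac{k-nu_j}{ns_j}-x\Big)+o(1),$$

uniformly in $j\le d$, $|x|\le2$ and $|k-k_j|\le\ell_j$. It follows that $c_j^\pm=e^{2/\sigma_j^2}+o(1)\in[7,9]$, and that

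$$s_jK_j(u_j+xs_j)=\kappa_j(x)+o(1),\qquad\kappa_j(x):=4\varphi_j(x+1)\sinh^2\Big(\frac{x+1}{\sigma_j^2}\Big).$$

For $i\ne j$, the three indices appearing in $K_i$ differ from $(n-2)(u_j+xs_j)$ by a factor of at least two. By Chernoff's bound, $\lambda_iK_i(u_j+xs_j)$ is then smaller than any negative power of $n$. Hence, uniformly in $j\le d$,

$$D_jh(x)=\frac12\int_{-\delta}^{\delta}(\delta-|t|)\,\kappa_j(x+t)\,dt+o(1),\qquad x\in\{-1,0,1\}.$$

There are absolute constants $m_0,m_1>0$ such that $\kappa_j\ge m_0$ on $[-\frac12,\frac12]$ and $\kappa_j(x)\le m_1(x+1)^2$ on $[-2,2]$. Thus

$$\Gamma_n(h)\ge\frac{\delta^2}2\big(m_0-Am_1\delta^2-7\eta m_1\big)-o(1).$$

Choose $\eta:=m_0/(28m_1)$, and then $\delta\le\frac12$ with $Am_1\delta^2\le m_0/4$. We keep these values from now on. They give $\Gamma_n(h)\ge c$ for large $n$.

*Step 3: normalization.* Write $T=\sum_ia_iY_{(i)}$. The contribution of level $j$ to $na_i$ lies in $[5\lambda_j,16\lambda_j]$ if $i\le k_j+\ell_j+1$, and it is zero otherwise. Moreover, $nu_j/2\le k_j+\ell_j+1\le2nu_j$. Hence $a_i\ge0$, and $h(1)=\sum_ia_i$ is comparable to $\sum_j\lambda_ju_j$. In particular, $c\le h(1)\le C$.

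Since $\|\phi_k\|_2^2\le\int\phi_k=(k+1)/n$, we also have

$$\|h'\|_2\le C\sum_j\lambda_j\sqrt{u_j}=C\sum_ju_j^{1/p}\le C.$$

Set $h_n:=h/h(1)$. Lemma 5.2, applied to $T/h(1)$, proves (i). Finally,

$$\Gamma_n(h_n)\ge c, \tag{5.4}$$

so Proposition 5.1 proves (ii). $\square$

**Theorem 5.4 (Exact price of coherence).** Let $\Pi_n(p)$ be the supremum of $R_n^{\rm coh}/R_n$ on $\mathcal P_p$ over all law-invariant CRMs $\rho:L^p\to\mathbb R$. For all $n\ge3$,

$$1\le\Pi_n(p)\le448\qquad\text{if }1\le p\le2\text{ or }p=\infty,$$

and

$$c_p\sqrt{\log n}\le\Pi_n(p)\le800\sqrt{\log n}\qquad\text{if }2<p<\infty,$$

where $c_p>0$. The same bounds hold if the supremum is restricted to spectral risk measures.

*Proof.* Combine Theorems 3.3, 4.1 and 5.3. The finitely many $n$ not covered by Theorem 5.3 are handled by $R_n^{\rm coh}\ge R_n$, after decreasing $c_p$. $\square$

### Risk measures that do not depend on the sample size

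**Theorem 5.5 (Unbounded price for fixed risk measures).** Let $2<p<\infty$ and $\mathcal P=\mathcal P_p$.

(i) There is a spectral risk measure with square-integrable spectrum for which $R_n^{\rm coh}\ge c\sqrt{\log n}\,R_n$ for infinitely many $n$.

(ii) For the risk measure

$$\rho:=\frac1Z\sum_{j\ge1}u_j^{1/2+1/p}\,\mathrm{ES}_{u_j},\qquad Z:=\sum_{j\ge1}u_j^{1/2+1/p},$$

we have $R_n^{\rm coh}/R_n\to\infty$ as $n\to\infty$.

*Proof.* (i) We choose weights $\beta_i$ and large increasing sample sizes $n_i$ recursively, starting with $\beta_1:=\frac12$. Given the earlier choices, put $M_i:=1+\sum_{l<i}\mathrm{Lip}(h_{n_l})$. Take $n_i$ so large that

$$\beta_i(\log n_i)^{1/2-1/p}\ge M_i, \tag{5.5}$$

and set $\beta_{i+1}:=\min(\beta_i/2,1/n_i)$. Define

$$h(u):=\Big(1-\sum_i\beta_i\Big)u+\sum_i\beta_ih_{n_i}(u).$$

This gives a spectral risk measure with $\|h'\|_2\le C$.

For $n=n_i$, write $h=h_-+\beta_ih_n+h_+$, where $h_+$ collects the terms with index greater than $i$. Then $\mathrm{Lip}(h_-)\le M_i$, and $|\varrho_{h_+}|\le C/n$ on $\mathcal P_p$. Estimate the three parts by the empirical estimator, the estimator of Theorem 5.3(i), and zero. By (5.3) and (5.5), this gives $R_n\le C\beta_i\tau_n$.

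On the other hand, $|D_jh_-|\le M_i/\lambda_j$. Hence $|\Gamma_n(h_-)|\le CM_i/d=o(\beta_i)$ by (5.5). Apply Proposition 5.1 to $h_-+\beta_ih_n$ and use (5.4). For large $i$ we obtain

$$R_n^{\rm coh}\ge c\beta_i\sqrt{\log n}\,\tau_n-C/n.$$

The last term is negligible, because $\beta_i\tau_n\ge n^{-1/2}$.

(ii) Here $h(u)=Z^{-1}\sum_j\lambda_j\min(u,u_j)$. Hölder's inequality gives $\lambda_j|\int_0^{u_j}q|\le\sqrt{u_j}$ on $\mathcal P_p$, so $\rho$ is finite on $L^p$. We have $D_jh(0)=\delta/(2Z)$ and $D_jh(\pm1)=0$. Proposition 5.1 therefore gives $R_n^{\rm coh}\ge c\sqrt{\log n}\,\tau_n$. It remains to show that $R_n=o(\sqrt{\log n}\,\tau_n)$.

Let $N$ be standard normal. The functions $x\mapsto\mathbb E\psi(x+N)$, with $\psi$ Lipschitz and compactly supported, are dense in $C_0(\mathbb R)$. Indeed, a finite signed measure that annihilates them has zero convolution with the Gaussian density, and hence zero Fourier transform. Given $\varepsilon>0$, choose such a $\psi$ with

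$$\sup_x\Big|\mathbb E\psi(x+N)-\tfrac12\big(\mathbb E|x+N|-|x|\big)\Big|\le\varepsilon.$$

For a large constant $K$, let $J:=\{j:K/n\le u_j\le1/K\}$. For $j\in J$, estimate $\int_0^{u_j}q$ by $\varrho_{f_j}(\hat F)$, where

$$f_j(v):=\min(v,u_j)+s_j\,\psi\big((v-u_j)/s_j\big).$$

For large $K$ the correction term is supported in $[\frac34u_j,\frac54u_j]$. By (2.1), the bias of this estimator is $s_j\int\chi_j(S(t))\,dt$, where

$$\chi_j(v):=\mathbb E\psi(\xi)-\tfrac12\big(\mathbb E|\xi|-|x|\big),\qquad\xi:=\frac{\mathrm{Bin}(n,v)/n-u_j}{s_j}.$$

The variable $\xi$ has mean $x=(v-u_j)/s_j$ and variance $V=v(1-v)/u_j$. We claim that, for $K$ large enough,

$$|\chi_j(v)|\le4\varepsilon\min(v/u_j,\,1-v),\qquad j\in J,\quad v\in[0,1]. \tag{5.6}$$

Let $x_0\ge1$ be such that $\psi$ is supported in $[-x_0/2,x_0/2]$. For $|x|\ge x_0$, Chebyshev's inequality and the bound $\frac12(\mathbb E|\xi|-|x|)\le V/(4|x|)$ give $|\chi_j(v)|\le C_\psi V/|x|$. There are three cases.

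- If $|x|\ge x_0$ and $v\le2u_j$, then $V\le2\min(v/u_j,1-v)$. So (5.6) holds once $x_0$ is large, and we fix such an $x_0$.
- If $|x|\ge x_0$ and $v>2u_j$, then $V/|x|\le2(1-v)/\sqrt K$. So (5.6) holds once $K$ is large.
- If $|x|\le x_0$, then as $K\to\infty$ we have, uniformly, $V\to1$ and $\xi-x\to N$ in law. For large $K$ this gives $|\chi_j(v)|\le2\varepsilon$, while $\min(v/u_j,1-v)\ge\frac12$.

This proves (5.6).

Put $Q_j:=u_j^{-1}\int_0^{u_j}q^+$. Then $\int\min(S/u_j,1-S)\,dt\le1+Q_j$, and Hardy's inequality gives $\sum_ju_jQ_j^p\le C$ on $\mathcal P_p$. Since $|J|\le\log n$, Hölder's inequality bounds the absolute bias of $\sum_{j\in J}\lambda_j\varrho_{f_j}(\hat F)$ by

$$\frac{4\varepsilon}{\sqrt n}\sum_{j\in J}u_j^{1/p}(1+Q_j)\le C\varepsilon\,\frac{(\log n)^{1-1/p}}{\sqrt n}=C\varepsilon\sqrt{\log n}\,\tau_n.$$

Its standard deviation is at most $C(1+\mathrm{Lip}(\psi))\tau_n$, by Lemma 5.2.

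Estimate the levels with $u_j>1/K$ empirically, and those with $u_j<K/n$ by zero. By (5.3) and the bound $\lambda_j|\int_0^{u_j}q|\le\sqrt{u_j}$, both groups contribute an error of at most $C_K/\sqrt n$. Therefore

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{\log n}\,\tau_n}\le C\varepsilon.$$

Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

## 6. Concluding remarks

When the data are i.i.d. and only the size of the tails is known, requiring coherence increases the minimax mean absolute error by a factor of order at most $\sqrt{\log n}$. Historical simulation achieves this guarantee for every law-invariant CRM that is finite on the model. In particular, tail fitting, trimming and bias correction cannot improve its worst-case rate by a power of $n$. For expected shortfall under a moment bound, they can gain only a constant factor.

Coherence nevertheless has a cost. Some spectral risk measures have an unbiased $L$-estimator that is more accurate than every CRE by a factor of order $\sqrt{\log n}$. Its weights are nonnegative and sum to one, and they fail only to be monotone. Subadditivity of a risk measure can therefore be statistically expensive to reproduce on every sample.

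Our results do not cover parametric models, dependent or overlapping observations, or error bounds at very high confidence levels, and the constants have not been optimized. We also do not know whether one fixed risk measure can have a price of order $\sqrt{\log n}$ at all large sample sizes.
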